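# Porous Covariate Sets and the Value of Knowing an Adaptive Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Lattimore (2023) showed that one adaptively chosen covariate can inflate the normalised risk for its own coefficient from $1$ to order $d\log(n/d)$, even when the design rule is known. That covariate moves continuously. We ask what happens when it is confined to a porous set, such as a finite set or the Cantor set. With the $d$ nuisance coordinates visited one after another, the minimax risk for a known design collapses to $O(\log(d\log n)\log\log n)$. This rate is sharp for the Cantor set, where it equals $(\log\log n)^2$ in simple linear regression. Estimators that do not know the design rule pay $\Omega(d)$ as soon as the covariate can take three values, and the full $d\log(n/d)$ on the Cantor set. Knowing the rule can therefore reduce the risk exponentially, although the rule does not enter the likelihood.

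## 1. Introduction

Let $d\ge1$ and $T\ge16$ be integers, let $n=dT$, and split $[0,n]$ into $d$ consecutive blocks of length $T$. During block $i$ the response satisfies
$$\mathrm dy_t=(\alpha a_t+\beta_i)\,\mathrm dt+\mathrm dB_t ,$$
where $B$ is a Brownian motion and $\theta=(\alpha,\beta_1,\dots,\beta_d)\in[-1,1]^{d+1}$ is unknown. The *dose* $a_t$ lies in a nonempty compact set $A\subseteq[0,1]$, and the goal is to estimate $\alpha$. This is the lifted process $x_t=(a_t,b_t)$ of Lattimore (2023), with $b_t$ running through the standard basis in order.

A *design* $\mathcal D$ is a rule making $(a_t)$ progressively measurable for the filtration $(\mathscr G_t)$ generated by $y$ and a random seed. The law of the seed does not depend on $\theta$, and the law of the data is defined by Girsanov's theorem. An *estimator* $\mathcal E$ is a measurable function of the paths $(a,y)$.

**Performance measure** Let $\bar a_i$ be the average dose in block $i$. The information about $\alpha$ and the normalised risk are
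$$J=\sum_{i=1}^d\int_{\text{block }i}(a_t-\bar a_i)^2\,\mathrm dt,\qquad \mathfrak R(\mathcal E,\mathcal D,\theta)=\mathbb E_{\mathcal D,\theta}\big[J(\mathcal E-\alpha)^2\big].$$
This is Lattimore's risk without regularisation. For a deterministic dose path with $J>0$, least squares has risk $1$. We compare two minimax values:
$$\mathfrak R^{\rm known}(A)=\sup_{\mathcal D}\inf_{\mathcal E}\sup_\theta\mathfrak R,\qquad \mathfrak R^{\rm blind}(A)=\inf_{\mathcal E}\sup_{\mathcal D}\sup_\theta\mathfrak R .$$
Let $\hat\alpha$ be the ridge estimator with unit regularisation. The inequality of Abbasi-Yadkori et al. (2011), in the continuous-time form stated by Lattimore (2023, Equation 2), shows that with probability at least $1-\delta$,
$$J(\hat\alpha-\alpha)^2\lesssim d\log T+\log(1/\delta).\tag{1}$$
Hence $\mathfrak R^{\rm known}\le\mathfrak R^{\rm blind}\lesssim d\log T$. Lattimore's argument matches this bound when $A=[0,1]$, so there the design rule is worth at most a constant factor. We show that this conclusion depends on $A$ having no holes.

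**Motivation and related work** The dose in Lattimore's construction is a posterior mean and diffuses continuously. Real doses usually come from a menu, so it is natural to ask whether the obstruction survives rounding.

Khamaru et al. (2025) prove an $\Omega(d\log n)$ bound in discrete time for estimators that know the design. Hu and Simchi-Levi (2026) give a discrete-time lower bound for kernel ridge regression, and Chen et al. (2026) study scale-invariant self-normalised bounds. None of these confines the dose to a prescribed set with holes.

Improvements on (1) have needed other assumptions. The iterated logarithm bound of Whitehouse et al. (2023) retains the dimension and the condition number of the design matrix. Lin et al. (2023) obtain a bound of order $\log n$ when the nuisance covariates are i.i.d. and independent of the current dose.

That knowledge of a design can matter, despite the likelihood principle, goes back at least to Robins and Ritov (1997). It underlies propensity weighting in adaptive experiments (Hadad et al., 2021; Zhang et al., 2021). It also underlies the distinction between homogeneous and heterogeneous feedback in panel data (Bonhomme et al., 2023), which is close to our distinction between the two risks. Those arguments divide by assignment probabilities. Our upper bound needs no randomisation, overlap or stability, and it covers deterministic feedback rules.

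**Notation** The middle-thirds Cantor set is $\mathcal C$. The letters $c,C$ and the symbols $\lesssim,\asymp$ denote or hide positive constants. These are universal unless a subscript says otherwise, except in Section 3 and Appendix A, where they may depend on the porosity $\rho$.

## 2. Main results

A set $A\subset\mathbb R$ is *$\rho$-porous* if every interval, of any length $\ell$, contains an open interval of length $\rho\ell$ that misses $A$. A set of $k$ points is $1/(k+1)$-porous, and $\mathcal C$ is $1/18$-porous. Porous sets can have any Hausdorff dimension below one.

**Theorem 1** *If $A$ is $\rho$-porous, then*
$$\mathfrak R^{\rm known}(A)\le C_\rho\log(d\log n)\log\log n .$$
*The same bound holds for the Bayes risk of the posterior mean, for every design and every prior on $[-1,1]^{d+1}$.*

**Theorem 2** *The following hold:*

*(a) If $A$ has at least three points, then $\mathfrak R^{\rm blind}(A)\ge c_Ad$.*

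*(b) $\mathfrak R^{\rm blind}(\mathcal C)\asymp d\log T$.*

**Theorem 3** *If $n\ge d^2$ and $n$ exceeds a universal constant, then*
$$\mathfrak R^{\rm known}(\mathcal C)\asymp\log(d\log n)\log\log n .$$

For example, with three doses and $n=d^2$, knowing the design reduces the risk from $\Omega(d)$ to $O(\log d\log\log d)$. With Cantor doses and $d=1$, it reduces the risk from order $\log n$ to order exactly $(\log\log n)^2$.

The next result shows that porosity cannot be weakened to being nowhere dense. Part (a) is Lattimore's argument with a bounded prior. The proof is in Appendix B.

**Proposition 4** *(a) For large $T$, $\mathfrak R^{\rm known}([0,1])\asymp d\log T$. (b) If $d=1$ and $A$ has positive Lebesgue measure, then $\mathfrak R^{\rm known}(A)\ge c_A\log n$ for all large $n$.*

The intuition for Theorem 1 is as follows. Two hypotheses about $\alpha$ predict the same drift at just one dose $z_t$, and the design must track $z_t$ to keep them confused. Accumulating $J$ requires $z_t$ to move. Its volatility is essentially a difference of posterior variances, which cannot be switched on and off at will. So $z_t$ cannot hop over the holes of $A$, and the time it spends inside them separates the hypotheses.

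## 3. Proof of Theorem 1

Fix a design and a prior $\xi$. Put
$$L=5\log(d\log n),\qquad \varepsilon=\frac{\eta}{32L},$$
where $\eta\in(0,1)$ is a small constant depending only on $\rho$. No implied constant in Steps 1–3 depends on $\eta$.

Call two intervals $I_0$ and $I_1=I_0+\Delta$ *admissible* if $\Delta>0$, their length is at most $\varepsilon\Delta$, and both have positive prior probability of containing $\alpha$. Let $\mathbb P^i$ be the law conditional on $\alpha\in I_i$, and let $\Lambda_t=\mathrm d\mathbb P^1/\mathrm d\mathbb P^0$ on $\mathscr G_t$. Steps 1–3 construct stopping times $\tau_0,\tau_1$ such that, with $\tau=\tau_0\wedge\tau_1$,
$$\mathbb P^i(\tau_i\le n)\lesssim de^{-L}\log n,\qquad \mathbb E^0\Big[\sqrt{\Lambda_n}\,e^{c\varepsilon\Delta^2J}\mathbf 1_{\tau>n}\Big]\le1.\tag{2}$$
Step 4 converts (2) into a risk bound.

Porosity enters only through a special function in the spirit of Burkholder (1984), which is constructed in Appendix A.

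**Lemma 5** *Let $A'$ be nonempty and $\rho$-porous, and let $\iota>0$. There is a smooth $G:\mathbb R^2\to\mathbb R$ such that $|G(z,s)|\le Cs^2$, $\|\nabla G(z,s)\|\le C|s|$, and for all $p,\kappa\in\mathbb R$,*
$$\tfrac12(p,\kappa)\,\nabla^2G(z,s)\,(p,\kappa)^\top\ge p^2+\kappa^2-Cp^2\,\mathbf 1\{|s|\le C\operatorname{dist}(z,A')+\iota\}.$$
*The constant $C$ depends only on $\rho$.*

**Step 1: Posterior moments** Work in one block, with intercept $\beta$. Measure $t$, $y_t$ and $B_t$ from the start of the block. Let
$$\bar a_t=\frac1t\int_0^ta_s\,\mathrm ds,\qquad \mu=\alpha\bar a_t+\beta=\frac{y_t-B_t}{t}.$$
Write $\langle\cdot\rangle_i$ for expectation under $\mathbb P^i$ given the entire observed past. Let $m_i,V_i,K_i$ be the corresponding mean, variance and third central moment of $\mu$, and put $r=m_1-m_0$.

Set $X=\sqrt t(\mu-y_t/t)=-B_t/\sqrt t$. Let $\tau_i$ be the first time, in any block, at which $t\ge1$ and $\langle e^{X^2/8}\rangle_i\ge e^L$. The supremum of $e^{B_t^2/(8t)}$ over a dyadic interval has bounded expectation. Its supremum over $1\le t\le T$ and all blocks therefore has expectation $O(d\log n)$. Doob's inequality gives the first part of (2).

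Before $\tau$ we have
$$tV_i\le8L,\qquad tr^2\le32L,\qquad t^{3/2}|K_i|\lesssim\sqrt L\,tV_i+1 .$$
For $t<1$ these follow from $|\mu|\le2$. For $t\ge1$, Jensen's inequality gives $\langle X^2\rangle_i\le8L$, which proves the first two. For the third, split the third absolute central moment of $X$ at $X^2=16L$. Below this level $|X-\langle X\rangle_i|\lesssim\sqrt L$. Above it, $|X-\langle X\rangle_i|^3\le8|X|^3\lesssim e^{X^2/8-L}$.

Now introduce the weight $u=\varepsilon t(1-t/T)$. It vanishes at both ends of the block, which is what will prevent a cost from accruing in every block. It satisfies
$$u/t\le\varepsilon,\qquad|u'|\le\varepsilon,\qquad u'-2u/t=-\varepsilon,$$
and before $\tau$,
$$uV_i\le\eta,\qquad ur^2\le\eta,\qquad\sqrt u\,|K_i|\lesssim V_i+1/t.\tag{3}$$

**Step 2: Evolution of the posteriors** Put $\gamma=\alpha/\Delta$ and $w=\Delta(a_t-\bar a_t)$. The drift of $y$ is $\mu+\gamma w$, and $\partial_t\mu=\gamma w/t$. The derivative of $\int_0^t(a_s-\bar a_t)^2\mathrm ds$ is $(a_t-\bar a_t)^2$, so the integral of $w^2$ over all blocks equals $\Delta^2J$.

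By admissibility, $\langle\gamma\rangle_1-\langle\gamma\rangle_0=1+\zeta$ with $|\zeta|\le\varepsilon$. The two predicted drifts differ by
$$g=r+(1+\zeta)w .$$
Let $W^i$ be the innovation process under $\mathbb P^i$, and write $W=W^0$. Then
$$\mathrm dW^1=\mathrm dW-g\,\mathrm dt,\qquad \mathrm d\log\Lambda=g\,\mathrm dW-\tfrac12g^2\mathrm dt.$$

For bounded $f(\theta)$, the filtering equation is $\mathrm d\langle f\rangle_i=\operatorname{Cov}_i(f,\mu+\gamma w)\,\mathrm dW^i$ (Liptser and Shiryaev, 2001, Theorem 8.1). Applied to the first two moments of $\theta$, it gives
$$\mathrm dm_i=\frac{\langle\gamma\rangle_iw}{t}\mathrm dt+U_i\,\mathrm dW^i,\qquad \mathrm dV_i=\Big(\frac{2c_i}t-U_i^2\Big)\mathrm dt+H_i\,\mathrm dW^i .$$
Here $U_i=V_i+c_i$ and $H_i=K_i+k_i$, where
$$c_i=w\operatorname{Cov}_i(\mu,\gamma),\qquad k_i=w\operatorname{Cov}_i\big((\mu-m_i)^2,\gamma\big).$$
Admissibility gives $|c_i|\le\varepsilon|w|\sqrt{V_i}$ and $|k_i|\le\varepsilon|w|V_i$.

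Fix $\iota>0$ and define
$$z=\Delta\bar a_t-r,\qquad s=\sqrt u\,(V_1-V_0),\qquad q=urV_1,$$
$$p=\sqrt u\,(U_1-U_0),\qquad\kappa=u(H_1-H_0),\qquad N=|g|+\varepsilon|r|+\iota .$$
The quantity $N$ collects the error terms. Since $|w|\lesssim|g|+|r|$ and $\Delta a_t-z=g-\zeta w$, (3) gives
$$\varepsilon|w|+\sqrt u|c_i|+u|k_i|+|p-s|+\operatorname{dist}(z,\Delta A)\lesssim N,\qquad \sqrt u\,(|r|+|s|+|q|)\lesssim1.\tag{4}$$

For an Itô process $F$, write $\mathrm dF=\mathsf D[F]\mathrm dt+\mathsf S[F]\mathrm dW$. Then
$$\mathsf D[r]=\frac{g-r}t-U_1g,\qquad\mathsf D[z]=-\frac{\zeta w}t+U_1g,$$
$$\mathsf D[s]=\frac{u's}{2u}+\sqrt u\Big(\frac{2(c_1-c_0)}t-U_1^2+U_0^2-H_1g\Big),$$
while $\sqrt u\,\mathsf S[r]=-\sqrt u\,\mathsf S[z]=p$ and $\sqrt u\,\mathsf S[s]=\kappa$. Expand $U_i^2$ and note that $u^{3/2}|V_1^2-V_0^2|\le2\eta|s|$. Then (3) and (4) yield
$$u|\mathsf D[r]|+u|\mathsf D[z]|\lesssim N+\sqrt uN^2,\qquad u|\mathsf D[s]|\lesssim\eta|s|+N+\sqrt uN^2.\tag{5}$$

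**Step 3: A supermartingale** The set $\Delta A$ is $\rho$-porous. Take $G$ from Lemma 5 for this set and put $\Phi=uG(z,s)$. By (4), $p^2\ge s^2/2-CN^2$. Also by (4), $p^2\lesssim N^2$ whenever the indicator in the lemma is nonzero. Itô's formula and (5) therefore give, for small $\eta$,
$$\mathsf D[\Phi]\ge\tfrac12s^2+\kappa^2-C(\eta s^2+|s|N+N^2)\ge\tfrac14s^2+\kappa^2-CN^2.\tag{6}$$
Moreover $|\mathsf S[\Phi]|\lesssim|s|+|\kappa|+N$.

Next let $\Gamma=ur^2+u^2r^2V_1$ and $h=u^{3/2}rH_1$. By (3) and (4), $|h|\lesssim|q|+N$ and $|urc_1|\lesssim N$. Itô's formula gives
$$\mathsf D[ur^2]=-\varepsilon r^2+2(u/t)rg-2qg-2urc_1g+p^2,$$
$$\begin{aligned}\mathsf D[u^2r^2V_1]={}&-(q+urc_1)^2+2u'rq+2uq\,\mathsf D[r]+uV_1p^2\\&+2(u/t)r\cdot urc_1-\sqrt u\,rhg+2ph .\end{aligned}$$
We have $(q+urc_1)^2\ge q^2/2-CN^2$. Apart from this square and $-\varepsilon r^2$, every term is $O(s^2+N^2+|q|N+|q||s|)$. Hence
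$$\mathsf D[\Gamma]\le-\varepsilon r^2-\tfrac14q^2+C(s^2+N^2).\tag{7}$$
Also $\mathsf S[\Gamma]=\sqrt u\,r\,(2p(1+uV_1)+h)$, so $|\mathsf S[\Gamma]|\lesssim|s|+|q|+N$.

Let $\Psi=\Gamma-C_1\Phi$ for a sufficiently large constant $C_1$. By (6) and (7),
$$\mathsf D[\Psi]\le-\varepsilon r^2-\tfrac14(s^2+q^2+\kappa^2)+CN^2,\qquad\mathsf S[\Psi]^2\lesssim s^2+q^2+\kappa^2+N^2 .$$
Define
$$Z=\sqrt\Lambda\,\exp\Big(\lambda\Psi+\frac{\lambda\varepsilon}8\int w^2\Big),$$
where the integral runs over the whole past. Since $w^2\le4(g^2+r^2)$,
$$\begin{aligned}\frac{\mathsf D[Z]}Z&=-\frac{g^2}4+\lambda\mathsf D[\Psi]+\frac{\lambda\varepsilon w^2}8+\frac12\Big(\frac g2+\lambda\mathsf S[\Psi]\Big)^2\\&\le-\frac{g^2}{16}+\lambda\mathsf D[\Psi]+\frac{\lambda\varepsilon}2(g^2+r^2)+\frac32\lambda^2\mathsf S[\Psi]^2 .\end{aligned}$$
Recall that $N^2\le3(g^2+\varepsilon^2r^2+\iota^2)$. Choose $\lambda=\lambda(\rho)>0$ small enough that the coefficients of $g^2$ and $s^2+q^2+\kappa^2$ are negative. The coefficient of $r^2$ is at most $\lambda(-\varepsilon/2+C\varepsilon^2)$, which is negative for small $\eta$. Thus $\mathsf D[Z]\le C\iota^2Z$ in the interior of every block, up to $\tau$.

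Since $r$ and $V_i$ are bounded, $\Psi$ tends uniformly to zero at both ends of each block. We may therefore chain the blocks, using optional stopping and Fatou's lemma, to obtain $\mathbb E^0[Z_n\mathbf 1_{\tau>n}]\le e^{C\iota^2n}$. Because $\Psi_n=0$, letting $\iota\downarrow0$ proves (2).

**Step 4: From pairs to risk** We use a localisation argument in the style of Le Cam (1973). Let $\alpha'$ be a posterior sample, conditionally independent of $\alpha$, and put $Y=J(\alpha-\alpha')^2\le n$. The posterior mean has Bayes risk $\mathbb E[Y]/2$. Applying (1) to both $\alpha$ and $\alpha'$ gives $\mathbb P(Y>Y_{\max})\le2/n$ for some $Y_{\max}\lesssim d\log n$. So for $x_0\ge1$,
$$\mathbb E[Y]\le x_0+2+\mathbb E[Y\mathbf 1\{x_0<Y\le Y_{\max}\}].$$

For each $k$ with $n^{-1/2}\le2^{-k}\le1$, tile the line by intervals of length $\varepsilon2^{-k-1}$. Collect all pairs of tiles with positive prior mass and separation $\Delta\in[2^{-k-1},3\cdot2^{-k}]$. These pairs are admissible. Each tile has $O(1/\varepsilon)$ partners, so
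$$\sum_{\text{pairs}}\big(\xi(I_0)+\xi(I_1)\big)\lesssim L\log n,$$
where $\xi(I)$ is the prior probability of $\alpha\in I$. If $Y>1$, then $|\alpha-\alpha'|>2n^{-1/2}$ because $J\le n/4$. Up to order, $(\alpha,\alpha')$ then lies in one of the products $I_0\times I_1$, and $Y\le4\Delta^2J$.

Let $\pi$ be the posterior law of $\alpha$. For any $\mathscr G_n$-measurable $f\ge0$, Bayes' rule gives
$$\mathbb E[\pi(I_0)\pi(I_1)f]\le\sqrt{\xi(I_0)\xi(I_1)}\;\mathbb E^0[\sqrt{\Lambda_n}f],\qquad \mathbb E[\pi(I_0)\pi(I_1)f]\le\xi(I_i)\,\mathbb E^i[f].$$
Use the first inequality on $\{\tau>n\}$, together with
$$x\mathbf 1_{x>x_0}\lesssim\varepsilon^{-1}e^{-c\varepsilon x_0/8}e^{c\varepsilon x/4}\quad\text{at }x=4\Delta^2J.$$
Use the second on $\{\tau_i\le n\}$, together with $Y\le Y_{\max}$. Summing (2) over the pairs gives
$$\mathbb E[Y]\lesssim x_0+L^2e^{-c\varepsilon x_0/8}\log n+Ld^2e^{-L}\log^3n .$$
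Since $L\lesssim\log n$, the choice $x_0=CL\log\log n$ makes the last two terms bounded. This proves the Bayesian claim.

Finally, fix the design. The $[-1,1]$-valued estimators form a weakly compact convex subset of $L^2(\mathbb P_{\mathbf 0})$. Each $\mathbb P_\theta$ is equivalent to $\mathbb P_{\mathbf 0}$ and the loss is bounded. The risk at $\theta$ is therefore convex and norm continuous, hence weakly lower semicontinuous. Sion's (1958) minimax theorem identifies the minimax risk with the supremum of the Bayes risks over finitely supported priors. ∎

## 4. Estimators that do not know the design

We now prove Theorem 2. For each $\alpha\in\{0,b\}$ we draw the intercepts at random and run a design that may consult them. Conditional on $\theta$ this is a legitimate design, and the blind risk takes the supremum over pairs $(\mathcal D,\theta)$. If the law of $(a,y)$ is the same for both slopes, then
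$$\mathfrak R^{\rm blind}(A)\ge b^2\,\mathbb E[J]/4.\tag{8}$$
The blocks are treated independently, so consider just one.

We reveal a transcript consisting of the data and some extra announcements. Call the state *balanced on $I$* if two conditions hold. The transcript has the same law for both slopes. Given the transcript, the current drift $\mu=\alpha a+\beta$ is uniform on the interval $I$ for both slopes. We begin with $\mu$ uniform on $[0,1]$, which ensures $|\beta|\le1$. Three moves preserve balance.

**Observe** Let $\ell=|I|\le1$ and hold the dose for time $S=\lceil\ell^{-2}\rceil$. The posterior density $f$ of $\mu$ is a truncated Gaussian, the same for both slopes. As in slice sampling (Neal, 2003), announce a level $v$ drawn uniformly from $[0,f(\mu)]$. Now $\mu$ is uniform on the interval $\{f\ge v\}$, whose length we call $\ell'$.

Given the data, $v$ has density $\ell'(v)$ on $[0,\max f]$, so $1/\ell'$ has conditional mean $\max f$. With $p_\mu$ the density of $\mathcal N(\mu,1/S)$, we obtain, conditionally on the earlier transcript,
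$$\mathbb E[\ell/\ell']=\int\max_{\mu\in I}p_\mu(x)\,\mathrm dx=1+\ell\sqrt{S/(2\pi)}\le2.\tag{9}$$

**Split** Partition $I$ into intervals and announce which one contains $\mu$.

**Exchange** Suppose that $a-s_-$ and $a+s_+$ lie in $A$, and that $I=[x,x+b(s_-+s_+)]$.

- If $\alpha=0$, move the dose down by $s_-$ when $\mu<x+bs_+$, and up by $s_+$ otherwise.
- If $\alpha=b$, move it down by $s_-$ when $\mu\ge x+bs_-$, and up by $s_+$ otherwise.

For both slopes the dose goes down with probability $s_+/(s_-+s_+)$. For both, the *new* drift is uniform on $[x,x+bs_+]$ after a move down, and uniform on the rest of $I$ after a move up.

**Proof of Theorem 2** For (a), take $b=1/4$ and three doses $a-s_-<a<a+s_+$. Start at $a$ and observe once. By (9), $\ell'\ge1/4$ with probability at least $1/2$. In that case split off an interval of length $(s_-+s_+)/4$, and exchange if it contains $\mu$. Then hold the dose to the end of the block. An exchange occurs with probability at least $(s_-+s_+)/8$ and contributes at least $\min(s_-,s_+)^2/2$ to $J$. Now apply (8).

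For (b), take $b=1$ and start at $1/4=0.0202\ldots$ in ternary. Put $w_j=2\cdot9^{-j}$. Changing digit $2j$ subtracts $w_j$, and changing digit $2j-1$ adds $3w_j$. Both changes stay in $\mathcal C$.

Round $k=0,1,\dots$ starts from an interval of length $\ell_k$, with $\ell_0=1$, and runs as follows.

1. Observe, obtaining an interval of length $\ell_k'$.
2. Let $j$ be least with $8w_j\le\ell'_k$. Split into one interval of length $4w_j$ and others with lengths in $[w_j,2w_j]$.
3. If $\mu$ is in the first interval, exchange with $s_-=w_j$ and $s_+=3w_j$.

Then $\ell_k'<72w_j$ and $\ell_{k+1}\in[w_j,3w_j]$. Hence $j$ strictly increases from round to round, so no digit is changed twice. Also $\ell_k'/72\le\ell_{k+1}\le\ell_k/2$. Given $\ell_k'$, an exchange has probability at least $1/18$.

Consider the periods of length $1/(2\ell_k^2)$ just before and just after an exchange. Periods belonging to different exchanges are disjoint. Whatever the block average is, the two periods contribute at least $w_j^2/(4\ell_k^2)$ to $J$. Call this number $G_k$, and put $G_k=0$ if there is no exchange. Then $G_k\le1$, and (9) with Jensen's inequality gives $\mathbb E[G_k]\ge c$.

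By (9), $\mathbb E[1/\ell_m]\le144^m$. Rounds $0,\dots,m$ take time at most $3/\ell_m^2$. For $m=\lfloor\log T/(4\log144)\rfloor$, they fit in the block except with probability at most $\sqrt3\,T^{-1/4}$. We cut the construction off at the end of the block. Its expected contribution to $J$ is then at least $m(c-\sqrt3\,T^{-1/4})$.

With (8), this proves the lower bound for large $T$. Part (a) covers bounded $T$, and (1) gives the upper bound. ∎

## 5. Proof of Theorem 3

Only the lower bound remains. The design tries many slopes in turn. For each slope it searches for intercepts with few nonzero ternary digits and then tries to confirm its guess, much as in feedback coding (Yamamoto and Itoh, 1979). All $o(1)$ terms are as $n\to\infty$, uniformly over $d\le\sqrt n$. Put
$$K=\log^2n,\qquad M=\lfloor(\log n)^{1/3}\rfloor,$$
and let $R$ be the smallest power of $3$ that is at least $K$.

**Step 1: Reading one digit** Let $\omega\sim\operatorname{Bernoulli}(p)$ with $p<1/3$. On $[0,K]$ observe
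$$\mathrm dY=(\chi_s-\omega)\mathrm ds+\mathrm dB.$$
Let $\pi_s$ be the posterior probability that $\omega=1$. The control $\chi$ starts at $0$, switches to $1$ whenever $\pi$ hits $2/3$, and switches to $0$ whenever $\pi$ hits $1/3$. Output $\hat\omega=\mathbf 1\{\pi_K>1/2\}$. We need three facts.

(i) $\mathbb P(\hat\omega\ne\omega)\le e^{-K/8}$. This holds because $\int_0^K\chi-Y_K=\omega K-B_K$ and $\hat\omega$ is the Bayes test.

(ii) The relative entropy of the law of $Y$ with respect to Wiener measure is at most $5p$. Indeed, $|\chi-\pi|\le3\pi(1-\pi)$, and the martingale $\pi$ has volatility $\pi(1-\pi)$. So $\frac12\mathbb E\int(\chi-\pi)^2\le\frac92\mathbb E[\pi_K^2]\le5p$.

(iii) If the same control rule is driven by a Brownian motion $Y$, then $\chi$ ever equals $1$ with probability at most $p$. Until the first switch, $\pi/(1-\pi)$ is a nonnegative martingale, and it must rise from $p/(1-p)$ to $2$.

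**Step 2: The prior and the design** There are $M$ phases. Phase $j$ has a slope $\alpha_j$ and $N+1$ successive time windows. Window $(j,k)$ has a step size $h_{jk}$ and length $K/(\alpha_jh_{jk})^2$. There are two layouts.

- **If $d\le\log n$**, take $N=M$, $h_{jk}=2R^{-k}$ and $\alpha_j=R^{-(N+2)j}$. Place the windows consecutively from time zero. Their total length is $n^{o(1)}$, so they fit in the first half of the first block.
- **If $d>\log n$**, take $N=\lfloor d/M\rfloor-1$, $h_{jk}=2R^{j-M-1}$ and $\alpha_j=\sqrt{2K/T}/h_{jk}$. Each window is the first half of its own block. Here $\alpha_j\le1$ because $R^M=n^{o(1)}$ and $T\ge\sqrt n$.

Let $p=(\log M)/(100N)$. In both layouts,
$$H:=\tfrac12Np\log(1/p)\asymp\log(d\log n)\log\log n .$$

An alternative $\theta$ is indexed by a phase $j$ and a word $\omega\in\{0,1\}^N$. Its slope is $\alpha_j$. Its intercept in block $i$ is $-\alpha_j\sum\omega_kh_{jk}$, where the sum is over the windows $(j,k)$ with $k\le N$ that lie in block $i$. Give it prior weight $w_\theta=P(\omega)/(4M)$, where $P$ is the product Bernoulli$(p)$ law. Give weight $3/4$ to $\mathbf 0$.

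The *base dose* is $\sum\hat\omega_kh_{jk}$, summed over the completed windows $k\le N$ of the most recently started phase that lie in the current block. Outside the windows, play the base dose. In window $(j,k)$, add $\chi_th_{jk}$ to it. For $k\le N$, obtain $\chi$ and $\hat\omega_k$ from Step 1, after scaling time by $(\alpha_jh_{jk})^2$ and the response by $\alpha_jh_{jk}$. For $k=N+1$, take $\chi=1$. All these doses lie in $\mathcal C$.

For $\theta=(j,\omega)$, define the *ideal drift*
$$f^\theta_t=\alpha_jh_{jk}(\chi_t-\omega_k)\quad\text{in window }(j,k),\qquad\omega_{N+1}=0,$$
and $f^\theta_t=0$ at all other times. Let $\mathbb Q_\theta$ be the law with this drift, and $L^\theta_t$ its density with respect to $\mathbb P_{\mathbf 0}$.

In window $(j,N+1)$ the design *halts* as soon as $w_{\hat\theta}L_t^{\hat\theta}=1$, where $\hat\theta=(j,\hat\omega)$. Halting ends that window and cancels all later ones. Let $F_\theta$ be the event of halting with $\hat\theta=\theta$. These events are disjoint, and $L^\theta_n=1/w_\theta$ on $F_\theta$.

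**Step 3: The search usually succeeds** Fix $j$, draw $\omega\sim P$, and generate the data from $\mathbb Q_\theta$.

Before phase $j$ the law is $\mathbb P_{\mathbf 0}$. By Ville's inequality, the design halts earlier with probability at most $\sum_\theta w_\theta=1/4$. Otherwise the first $N$ windows of phase $j$ are independent copies of Step 1. By (i), $\hat\omega=\omega$ except with probability $o(1)$.

At the end of these windows, let $\bar L=\sum_\omega P(\omega)L^{(j,\omega)}$, so that $w_\theta L^\theta\le\bar L/(4M)$. By (ii), $\mathbb E\log\bar L\le(\log M)/20$. The negative part of $\log\bar L$ has mean at most $1$. Markov's inequality shows that $w_\theta L^\theta<1$ at this time, except with probability $1/20+o(1)$.

Since $Np\to\infty$, the number of ones in $\omega$ lies in $[Np/2,2Np]$ with probability $1-o(1)$. In that case
$$H\le\log(1/w_\theta)=o(K).$$
Since $1/L^\theta$ is a martingale under $\mathbb Q_\theta$, we have $\log L^\theta\ge-K/8$ at the start of the last window, except with probability $o(1)$. If that window ran to its end, $\log L^\theta$ would increase by $\mathcal N(K/2,K)$. By continuity it hits $\log(1/w_\theta)$ on the way, except with probability $o(1)$. Altogether $F_\theta$ has probability at least $7/10-o(1)$.

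**Step 4: Information on success** Let $\|\cdot\|$ be the norm of $L^2[0,n]$. Under $\mathbb Q_\theta$, $\log L^\theta_n-\|f^\theta\|^2/2$ is the terminal value of a continuous martingale with quadratic variation $\|f^\theta\|^2$. Thus
$$\mathbb Q_\theta\big(\log L_n^\theta\ge H,\ \|f^\theta\|^2\le H\big)\le e^{-H/8}.$$

Let $\delta$ be the true drift of $\theta$ minus $f^\theta$. We bound $\|\delta\|$ on $F_\theta$.

- In the first layout, $|\delta|\le\alpha_j$ before phase $j$, and this period has length $O(K/(R\alpha_j)^2)$. In window $(j,k)$ with $k\le N$, only the later digits contribute, so $|\delta|\le2\alpha_jh_{jk}/R$. Afterwards $\delta=0$. Hence $\|\delta\|^2\lesssim NK/R^2=o(1)$.
- In the second layout, $\delta=0$ from phase $j$ onwards. A block of phase $i<j$ contributes at most $2KR^{-2(j-i)}$, and only if $\chi$ ever equals $1$ there. By (iii), the expected total is $O((Np+1)K/R^2)=o(1)$.

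The density $\mathrm d\mathbb P_\theta/\mathrm d\mathbb Q_\theta$ is the stochastic exponential of $\delta$. On $F_\theta$ it is therefore at least $1/2$, except with probability $o(1)$.

The quantity $\alpha_j\sqrt J$ is the distance from the true drift to the blockwise constant functions. The function $f^\theta$ vanishes on the second half of every block. By Cauchy–Schwarz and the triangle inequality,
$$\alpha_j\sqrt J\ge\|f^\theta\|/\sqrt2-\|\delta\| .$$

For large $n$ we have thus found events $F'_\theta\subseteq F_\theta$ with $\sum_\theta w_\theta\mathbb Q_\theta(F_\theta')\ge1/8$, on which $\alpha_j^2J\ge H/4$ and $w_\theta\,\mathrm d\mathbb P_\theta/\mathrm d\mathbb P_{\mathbf 0}\ge1/2$. Also $\mathbb P_{\mathbf 0}(F'_\theta)=w_\theta\mathbb Q_\theta(F'_\theta)$. Every estimator therefore has Bayes risk at least
$$\sum_\theta\mathbb E_{\mathbf 0}\Big[\mathbf 1_{F'_\theta}J\Big(\tfrac34\mathcal E^2+\tfrac12(\mathcal E-\alpha_j)^2\Big)\Big]\ge\frac3{10}\cdot\frac H4\cdot\frac18 .\qquad∎$$

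## 6. Discussion

**Discrete time** A discrete-time design with standard Gaussian noise is a design that is constant between integer times, and the increments of $y$ are then sufficient. The designs in Section 4 have this form. Theorems 1 and 2, and hence the exponential separation, hold in discrete time too. Theorem 3 is proved only in continuous time.

**Where the design is used** For a given prior, the posterior mean does not depend on the design rule. The rule matters because it determines which priors are unfavourable. Our minimax estimator comes from an existence argument, and an efficient construction remains open.

**Other schedules and sets** The proof of Theorem 1 uses Gaussian noise and the fact that each intercept is visited during one uninterrupted block. It makes no claim about interleaved schedules. We have also not determined the exact known-design risk for finite sets, or the best dependence on $\rho$.

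## Appendix A. Proof of Lemma 5

For $j\in\mathbb Z$, tile the line by intervals of length $\ell=2^j$. In the $k$th tile choose a point $z_k$ at distance at least $\rho\ell/2$ from $A'$. Take the function equal to $(z-z_k)(z-z_{k+1})$ on each $[z_k,z_{k+1}]$, and convolve it with a fixed smooth mollifier scaled to radius $\rho\ell/4$. The result $f_j$ satisfies
$$|f_j|\le\ell^2,\qquad|f_j'|\le2\ell,\qquad|f_j''|\le C,$$
and $f_j''(z)=2$ whenever $\operatorname{dist}(z,A')<\rho\ell/4$.

Let $\psi\ge0$ be smooth and supported in $[1/2,2]$, with $\sum_j\psi(x/2^j)=1$ for $x>0$. Define
$$F(z,s)=\sum_{j:\,2^j\ge\iota/2}\psi(|s|/2^j)f_j(z).$$
This function vanishes near $s=0$ and is smooth. Only terms with $2^j\asymp|s|$ contribute, so $|F|\lesssim s^2$, $\|\nabla F\|\lesssim|s|$ and $\|\nabla^2F\|\lesssim1$. Moreover $F_{zz}=2$ if $|s|>\iota+8\operatorname{dist}(z,A')/\rho$.

Put $G=2F+C_0s^2$. For large $C_0$, the quadratic form in the lemma equals
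$$F_{zz}p^2+2F_{zs}p\kappa+(F_{ss}+C_0)\kappa^2\ge(F_{zz}-1)p^2+\kappa^2 .$$
This is $p^2+\kappa^2$ where $F_{zz}=2$, and at least $p^2+\kappa^2-Cp^2$ everywhere. ∎

## Appendix B. Proof of Proposition 4

Let the $\varphi_i$ be independent with density $2\sin^2(\pi x)$ on $[0,1]$, which has Fisher information $4\pi^2$. Let $\mathbb Q$ be the law under $\theta=(1,-\varphi)$, and let $\Lambda$ be the density of its data marginal with respect to $\mathbb P_{\mathbf 0}$. The equal mixture of this prior and $\mathbf 0$ has Bayes risk at least
$$\tfrac14\mathbb E_{\mathbb Q}[\min(1,1/\Lambda)J].\tag{10}$$

Work under $\mathbb Q$ in one block. The statistic $Z_t=(\int_0^ta_s\mathrm ds-y_t)/t=\varphi-B_t/t$ is sufficient for $\varphi$. Let $m_t$ be the posterior mean and $v(t)=\mathbb E(m_t-\varphi)^2$. The van Trees inequality (Gill and Levit, 1995) and comparison with $Z_t$ give
$$1/(t+4\pi^2)\le v(t)\le1/t.$$

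(a) Take $a_t=m_t\in[0,1]$. This feedback rule is well defined because $m_t$ is Lipschitz in $tZ_t$. Then $y$ is its own innovation process, so $\Lambda=1$. Since $\mathbb E(m_t-m_s)^2=v(s)-v(t)$ for $s<t$, each block contributes
$$\frac1T\int_0^T(T-2t)v(t)\,\mathrm dt\ge\log\Big(1+\frac T{4\pi^2}\Big)-2$$
to $\mathbb E[J]$. Now apply (10) and (1).

(b) Play any fixed dose until time $1$. Afterwards let $a_t$ be the point of $A$ nearest to $Z_{\lfloor t\rfloor}$, breaking ties to the left. Put $D(z)=\operatorname{dist}(z,A)$. The Gaussian tail bound gives
$$\sum_{k\ge1}\mathbb E\big[\mathbf 1_{\varphi\in A}D(Z_k)^2\big]\le2\int_{\mathbb R}\sum_{k\ge1}D(z)^2e^{-kD(z)^2/2}\,\mathrm dz<\infty,$$
because the integrand is at most $2$ and decays rapidly at infinity. This is a form of the Marcinkiewicz integral estimate (Stein, 1970, Chapter I).

We also have
$$\mathbb E(Z_t-Z_{\lfloor t\rfloor})^2=O(t^{-2}),\qquad \mathbb E(Z_t-m_t)^2=1/t-v(t)=O(t^{-2}).$$
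On $\{\varphi\in A\}$, an event of positive probability, both $\int_1^\infty(a_t-Z_t)^2\mathrm dt$ and $\int_0^\infty(a_t-m_t)^2\mathrm dt$ are therefore finite almost surely.

The second integral is the quadratic variation of $\log\Lambda$, so $\Lambda$ has a finite limit on this event as $n\to\infty$. The first shows that replacing $a$ by $Z$ on $[1,n]$ changes $\sqrt J$ by a bounded amount. By the ergodic theorem for the stationary Ornstein–Uhlenbeck process, $\int_1^n(B_t/t)^2\mathrm dt\sim\log n$. The centring term $(n-1)^{-1}(\int_1^nB_t/t\,\mathrm dt)^2$ has bounded mean. Hence $J\ge\frac12\log n$ with conditional probability tending to one, and (10) completes the proof. ∎
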